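\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rev}{rev}
\newcommand{\I}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Quantum Blackwell Theorem for Layer Cake Divergences of Faithful States}
\author{Claude}
\date{Autonomous unpublished manuscript}

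\begin{abstract}
Two pairs of probability distributions can be converted into each other exactly when their likelihood ratios have the same law. The layer cake divergences supply a quantum substitute for this law, but it does not determine a pair of quantum states. We prove that, for faithful states in finite dimension, the laws attached to the tensor powers do. Two such pairs have the same layer cake R\'enyi divergences for every number of copies if and only if they are interconvertible by quantum channels, possibly after transposing both states of one pair. Equivalently, the optimal error probabilities of binary hypothesis testing, over all priors and sample sizes, are a complete invariant in this sense. A finite, non-explicit number of copies depending only on the dimension suffices. Three copies identify almost every pair among those of the same dimension. As applications, we obtain testing criteria for equivalence under channels and under decomposable maps, and a version of Petz's reversibility theorem in which no channel is given.
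\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Everything that can be said about telling two probability distributions apart is contained in the law of their likelihood ratio. Blackwell's theorem makes this precise: two pairs of distributions can be converted into each other by Markov kernels if and only if these laws agree \cite{Bla53,Tor91}. The moments of the law give the R\'enyi divergences. Knowing the law is also the same as knowing the optimal error of binary hypothesis testing for every prior.

For quantum states $\rho$ and $\sigma$, Liu, Hirche and Cheng \cite{LHC25} introduced a substitute for this law, the \emph{Riemann--Stieltjes distribution} $Q$. Its moments give their \emph{layer cake R\'enyi divergence}:
\begin{equation}\label{eq:layercake}
Q(\gamma)=\Tr[\sigma\{\rho\le\gamma\sigma\}],\qquad
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\int_0^\infty\gamma^\alpha\,\dd Q(\gamma).
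\end{equation}
Here $\{\rho\le\gamma\sigma\}$ is the spectral projection of $\rho-\gamma\sigma$ for $(-\infty,0]$. They showed that $D_\alpha$ is the divergence of Hirche and Tomamichel \cite{HT24}, which grew out of Frenkel's formula for the relative entropy \cite{Fre23}. They also suggested that its link to hypothesis testing points to a fundamental role. See \cite{Gou26,HMT26,Sch26} for later developments. Blackwell's theorem offers a sharp test of that suggestion:
\[
\textit{Do the layer cake divergences determine a pair of quantum states?}
\]

For qubits the answer is yes, by the theorem of Alberti and Uhlmann \cite{AU80}. Their criterion is known to fail in higher dimension (see, e.g., \cite{Mat14}), and for a single copy the answer is already no for qutrits. Let $L_x,L_z$ be spin-one matrices and $\tau_x,\tau_z$ Pauli matrices, and compare the pairs
\begin{equation}\label{eq:example}
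\Big(\frac{2+L_z}{6},\,\frac{2+L_x}{6}\Big)
\qquad\text{and}\qquad
\Big(\frac{2+(\tau_z\oplus0)}{6},\,\frac{2+(\tau_x\oplus0)}{6}\Big).
\end{equation}
In both cases $6(\rho-\gamma\sigma)$ has the eigenvalues $2(1-\gamma)+j\sqrt{1+\gamma^2}$, $j=-1,0,1$. All their layer cake divergences therefore agree, although the first pair is irreducible and the second has a classical summand.

One known way around this is to assume more. If a channel mapping one pair to the other is \emph{given}, it can be reversed on the pair as soon as it preserves the relative entropy \cite{Pet88} or the testing errors \cite{Jen10,Jen24}. Another way is to use richer data, such as general decision problems with auxiliary systems \cite{Shm05,Bus12}, norms with arbitrary matrix coefficients \cite{dlS10}, or algebraic invariants \cite{KI02,GJ07}. Closest to our question is the work of Galke, van Luijk and Wilming \cite{GLW24}. They asked which families of R\'enyi divergences determine a pair and observed that the known families cannot detect transposition. They conjectured that the sandwiched family decides equivalence under positive maps. We do not address that conjecture.

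\medskip

In this work, we show that the missing information lies in the tensor powers. The layer cake divergence is not additive, so its values on several copies are new data. Write $(\rho,\sigma)\sim(\rho',\sigma')$ if each pair is the image of the other under a quantum channel, and write $\top$ for transposition. Our main result is Theorem~\ref{theo:main}.

\begin{tcolorbox}[colback=orange!2!white,colframe=orange,boxrule=0.5pt]
For faithful (full-rank) states on finite-dimensional spaces,
\[
D_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=D_\alpha(\rho'^{\otimes n}\|\sigma'^{\otimes n})
\quad\text{for all integers }\alpha\ge2,\ n\ge1
\]
if and only if
\[
(\rho,\sigma)\sim(\rho',\sigma')\qquad\text{or}\qquad(\rho,\sigma)\sim(\rho'^{\top},\sigma'^{\top}).
\]
\end{tcolorbox}

\noindent
Thus two pairs of faithful states that are equally hard to discriminate, for every prior and sample size, are the same statistical experiment up to one global transposition. No map between them is assumed, and their dimensions may differ. The transposition cannot be avoided, since it changes no error probability.

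We also prove the following, again for faithful states in finite dimension.
\begin{itemize}
\item It suffices to take $n\le N(d)$, where $d$ bounds the dimensions. Our proof gives no explicit value of $N(d)$. Three copies identify almost every pair among those of the same dimension (Theorem~\ref{theo:three}).
\item A single copy suffices if it is accompanied by copies of a fixed auxiliary pair. A suitable qutrit pair decides equivalence under channels. Any noncommuting qubit pair decides equivalence under decomposable maps (Theorem~\ref{theo:ancilla}).
\item In Petz's reversibility theorem, the channel can be replaced by inequalities between error probabilities, at the price of a possible transposition (Corollary~\ref{coro:petz}).
\item No family of additive, transposition-invariant divergences has the property in the box (Corollary~\ref{coro:additive}). The non-additivity of $D_\alpha$ is thus essential.
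\end{itemize}

The proof expands the Hockey-Stick divergence at the threshold where it reaches zero. The Taylor coefficients are sums of traces of words, and passing to $n$ copies raises each trace to the $n$-th power. This reveals the traces only as an unordered list, and the difficulty is to decide which trace belongs to which word. The theorem on unit equations from Diophantine approximation shows that a matching between two such lists is generically affine in the exponents of the words. A Schur complement inequality then leaves only the identity and the reversal of words. Reversal corresponds to transposition.

The paper is organized as follows. Section~\ref{sec:prelim} collects basic properties. Section~\ref{sec:trace} derives the expansion, and Section~\ref{sec:recover} recovers the individual traces from it. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:applications} gives the applications. We conclude in Section~\ref{sec:conclusions}.

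\section{Preliminaries and basic properties}\label{sec:prelim}

A \emph{pair} $\sX=(A,B)$ consists of two positive definite operators on a finite-dimensional Hilbert space. It is a \emph{state pair} if both have trace one. Direct sums, tensor products, positive multiples and transposes of pairs are taken componentwise. The \emph{curve} of a pair is its Hockey-Stick divergence,
\[
h_{\sX}(\gamma)=E_\gamma(A\|B)=\Tr[(A-\gamma B)_+],\qquad\gamma\ge0 .
\]
It is invariant under transposition and does not increase under positive trace-preserving maps. It is positive exactly for $\gamma<\deg\sX$, where the \emph{degree} is
\[
\deg\sX:=\|B^{-1/2}AB^{-1/2}\|_\infty=e^{D_{\max}(A\|B)} .
\]

\begin{lemm}\label{lemm:data}
For a state pair, each of the following determines the others: the curve; the distribution $Q$; the values $D_\alpha$ for $\alpha=2,3,\dots$; and the minimal error probability as a function of the prior.
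\end{lemm}
\begin{proof}
The right derivative of the curve is $Q-1$ \cite[Lemma 2.2]{LHC25}, and $h_\sX(0)=1$. The distribution $Q$ has compact support, mass one and mean one, so the moments in \eqref{eq:layercake} determine it. By Helstrom's formula, the minimal error for the prior $(p,1-p)$ is $p-p\,h_\sX((1-p)/p)$.
\end{proof}

We will need to subtract pairs, so we turn them into a ring. A pair is \emph{irreducible} if $A$ and $B$ have no nontrivial common invariant subspace. Every pair is an orthogonal direct sum of irreducible blocks, uniquely up to order and unitary equivalence.

\begin{defn}
Let $\cA$ be the real vector space whose basis consists of the unitary equivalence classes of irreducible pairs with $\Tr B=1$. If $\sX=\bigoplus_ip_i\sZ_i$ with basis elements $\sZ_i$ and $p_i>0$, its \emph{class} is $X=\sum_ip_i\sZ_i\in\cA$. The degree of a nonzero element of $\cA$ is the largest degree of a basis element occurring in it, and $\deg0=0$.
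\end{defn}

We write $X,Y,C$ for the classes of $\sX,\sY,\sC$. A function of pairs that is unitarily invariant, additive under direct sums and homogeneous of order one extends linearly to $\cA$. This defines $h_X$ for every $X\in\cA$. The tensor product makes $\cA$ a commutative ring with $\deg(XY)\le\deg X\deg Y$, and transposition is an automorphism of this ring. The one-dimensional basis elements $e_r=(r,1)$ satisfy
\begin{equation}\label{eq:dilation}
h_{e_rX}(\gamma)=r\,h_X(\gamma/r).
\end{equation}
The next lemma is the easy half of the Koashi--Imoto classification \cite{KI02}.

\begin{lemm}\label{lemm:KI}
If two state pairs have the same class, then $\sX\sim\sY$.
\end{lemm}
\begin{proof}
Write $\sX=\bigoplus_ip_i\sZ_i$ and $\sY=\bigoplus_jq_j\sZ'_j$. Measure the block index $i$. Choose $j$ among the indices with $\sZ'_j\cong\sZ_i$, with probability proportional to $q_j$, and apply the unitary carrying $\sZ_i$ to $\sZ'_j$. Each basis element has the same total weight in both pairs, so this channel maps $\sX$ to $\sY$. The other direction is the same.
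\end{proof}

An \emph{exponential sum} in $k$ variables is a finite sum $f(m)=\sum_\theta c_\theta e^{\langle\theta,m\rangle}$ with distinct \emph{frequencies} $\theta\in\mathbb R^k$ and nonzero complex coefficients. By the Vandermonde determinant, an exponential sum that vanishes on arbitrarily large cubes of integer points is zero. A product of nonzero exponential sums is nonzero. We use the following deep result from number theory.

\begin{theo}[Unit equations {\cite[Theorem 1.1]{ESS02}}]\label{theo:unit}
Let $\Gamma\subset\mathbb C^\times$ be a finitely generated subgroup and let $c_1,\dots,c_s\in\mathbb C^\times$. Up to a common factor, the equation $c_1x_1+\dots+c_sx_s=0$ has only finitely many solutions in $\Gamma^s$ for which no nonempty proper subsum vanishes.
\end{theo}

\section{A trace representation near the max-divergence}\label{sec:trace}

In this section we expand the curve at the point where it reaches zero. We first introduce the traces that appear.

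\subsection{The symbol}
Fix $r>0$ and a pair $(A,B)$ of degree at most $r$. Put
\[
R=r^{-1}B^{-1/2}AB^{-1/2},\qquad S=B^{-1},
\]
so that $0<R\le\I$. Let $P$ be the projection onto $\ker(\I-R)$, and set $P^\perp=\I-P$ and $R^\infty=P$. Let $G$ be the inverse of $PSP$ on the range of $P$. All powers of $G$, including the zeroth and the negative ones, are taken on that range and extended by zero. Define
\[
J_0=S,\quad\ell(0)=1,\qquad\qquad J_a=SG^aS,\quad\ell(a)=2-a\quad(a\ge1).
\]
A \emph{pattern} of length $k\ge1$ is a sequence $\ba\in\N^k$ with $\sum_j\ell(a_j)=-1$. There are finitely many of each length. We keep one representative of each class under cyclic rotation. The class with exactly one nonzero entry is represented by the \emph{chain} $(0,\dots,0,k+2)$.

\begin{defn}
The \emph{symbol} of the pair at level $r$ is the function
\[
\omega^r_X(\ba,m)=\Tr\big[R^{m_1}J_{a_1}\cdots R^{m_k}J_{a_k}\big],\qquad m\in(\N\cup\{\infty\})^k .
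\]
Its restriction to the chain of length $k$ is denoted by
\begin{equation}\label{eq:chain}
f^X_k(m)=\Tr\big[G^{k+2}SR^{m_1}S\cdots SR^{m_k}S\big].
\end{equation}
\end{defn}

Multiplying the pair by $c$ multiplies $J_a$ by $c^{-\ell(a)}$, and hence the symbol by $c$. So $\omega^r_X$ extends linearly to all $X\in\cA$ with $\deg X\le r$. We call any such function a symbol. The operators $R^m$, $S$ and $G$ factor over tensor products, and transposing a Hermitian matrix conjugates its entries. Therefore
\begin{equation}\label{eq:mult}
\omega^{rs}_{XY}=\omega^r_X\,\omega^s_Y,\qquad
\omega^r_{X^\top}=\overline{\omega^r_X},\qquad
\overline{f^X_k}=f^X_k\circ\rev,
\end{equation}
where $\rev(m_1,\dots,m_k)=(m_k,\dots,m_1)$. Directly from \eqref{eq:chain},
\begin{equation}\label{eq:limit}
f_{k+1}^X(m,\infty)=f_k^X(m),\qquad\text{and for a pair,}\quad f_1^X(\infty)=\Tr G .
\end{equation}
Since $R>0$, a symbol is an exponential sum in the finite entries of $m$ once the pattern and the positions of the infinite entries are fixed.

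\begin{prop}\label{prop:faithful}
For $X\in\cA$ with $\deg X\le r$, the following are equivalent:
\textup{(a)} $\deg X<r$; \textup{(b)} $\omega^r_X=0$; \textup{(c)} $f^X_k=0$ for infinitely many $k$.
\end{prop}
\begin{proof}
Every pattern contains a factor $G$, and $G=0$ for pairs of degree less than $r$. Thus (a) implies (b), which implies (c).

Assume (c). By \eqref{eq:limit}, all $f^X_k$ vanish. Let $\sum_ic_i\sZ_i$ be the part of $X$ of degree $r$, with distinct basis elements $\sZ_i$. For a word $w$ in two letters, let $|w|$ count the first letter, and put
\[
\phi_i(w)=\Tr\big[G_i^{|w|+1}w(S_i,R_i)\big]=\sum_{\lambda}\lambda\Tr\big[\Pi_{i,\lambda}\,w(\lambda S_i,R_i)\big].
\]
Here $\lambda$ runs over the nonzero eigenvalues of $G_i$, with spectral projections $\Pi_{i,\lambda}$. Since $G_iR_i=R_iG_i=G_i$, the number $\phi_i(w)$ is a value of \eqref{eq:chain} if $|w|\ge2$, and equals $\Tr G_i$ otherwise. Hence $\sum_ic_i\phi_i$ vanishes on all words, and so on all noncommutative polynomials.

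The Hermitian pairs $(\lambda S_i,R_i)$ are irreducible. They are pairwise inequivalent, because $\Tr[(\lambda S_i)^{-1}]=1/\lambda$ recovers $\lambda$ and then $\sZ_i$. By Schur's lemma and the double commutant theorem, some polynomial equals the identity on any chosen one of them and zero on all the others. Evaluating $\sum_ic_i\phi_i$ on it gives $c_i=0$.
\end{proof}

\begin{coro}\label{coro:domain}
A product of nonzero symbols is nonzero, and $\cA$ has no zero divisors.
\end{coro}
\begin{proof}
On long chains, nonzero symbols are nonzero exponential sums. This proves the first claim. For the second, apply \eqref{eq:mult} with $r=\deg X$ and $s=\deg Y$.
\end{proof}

\subsection{Expansion of the Hockey-Stick divergence}
For a function $\varphi(\ba,m)$ and $m\in\N^l$, put
\[
\nabla\varphi(\ba,m)=\sum_{I\subseteq\{1,\dots,l\}}(-1)^{|I|}\varphi(\ba,m^I),
\]
where $m^I$ is $m$ with the entries in $I$ replaced by $\infty$. On the symbol of a pair, $\nabla$ replaces each $R^{m_j}$ by $R^{m_j}-P$. The proof below uses the contour integral method of perturbation theory \cite{Kat95}.

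\begin{prop}\label{prop:expansion}
There are universal constants $\kappa_\ba$, equal to $(-1)^{k-1}$ for the chain of length $k$, with the following property. If $\deg X\le r$, then for all small $x\ge0$,
\begin{equation}\label{eq:expansion}
r^{-1}h_X(r(1-x))=f_1^X(\infty)\,x+\sum_{k\ge1}\cL_k(\omega^r_X)\,x^{k+1},
\end{equation}
where
\begin{equation}\label{eq:L}
\cL_k(\varphi)=\sum_{l=1}^k\ \sum_{\ba\text{ of length }l}\kappa_\ba\sum_{m\in\N^l}\binom{m_1+\dots+m_l+k-1}{k-l}\nabla\varphi(\ba,m).
\end{equation}
\end{prop}
\begin{proof}
By linearity and \eqref{eq:dilation}, we may take a single pair and $r=1$. If $P=0$, both sides vanish. Otherwise put $\gamma=1-x$ with $x>0$ small. By Sylvester's law of inertia, $A-\gamma B$ has exactly $\operatorname{rank}P$ positive eigenvalues. They tend to zero with $x$, while the others stay away from zero. So for a small fixed $\varepsilon$ and $x\ll\varepsilon$, the number $h_X(\gamma)$ is the sum of the zeros of $t\mapsto\det(\gamma-R+tS)$ in $|t|<\varepsilon$.

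The $P^\perp$ block of $\gamma-R+tS$ is invertible on this disc. Let $K=(\gamma-R)^{-1}P^\perp$. The Schur complement on the range of $P$ equals $tPSP\,(\I-M(t))$, where
\[
M(t)=\frac xt\,G+\sum_{j\ge1}(-1)^{j-1}t^j\,GS(KS)^jP .
\]
We have $\|M(t)\|<1$ on $|t|=\varepsilon$. The argument principle and an integration by parts give
\[
h_X(\gamma)=-\frac1{2\pi i}\oint\Tr\log(\I-M(t))\,\dd t=\sum_{p\ge1}\frac1p\,\frac1{2\pi i}\oint\Tr[M(t)^p]\,\dd t .
\]
Multiply out the powers. A term with $l$ factors $K$ survives the integration only if it has $l+1$ factors $xG/t$. For $l\ge1$, cyclically consecutive factors $K$ are separated by operators $J_a$. The letter $G$ occurs once more than $S$, so the indices $a$ form a pattern. Hence
\begin{equation}\label{eq:Kform}
h_X(1-x)=x\Tr G+\sum_{l\ge1}x^{l+1}\sum_{\ba\text{ of length }l}\kappa_\ba\Tr[KJ_{a_1}\cdots KJ_{a_l}]
\end{equation}
with universal $\kappa_\ba$. The chain arises when exactly one factor comes from the sum over $j$. Then $p=l+2$ and that factor has $l+2$ possible positions, so $\kappa_\ba=(-1)^{l-1}$. Finally, insert $K=\sum_{m\ge0}(1-x)^{-m-1}(R^m-P)$ and collect powers of $x$. All series converge absolutely for small $x$.
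\end{proof}

For a pair of degree $r$, the coefficient of $x^2$ is $\sum_{m\ge0}u_X(m)$, where
\begin{equation}\label{eq:u}
u_X(m)=\Tr[G^3S(R^m-P)S].
\end{equation}
This is an exponential sum with positive coefficients and negative frequencies. It is nonzero exactly when $P^\perp SP\ne0$, in which case we say that the pair has a \emph{noncommutative edge}. In the remaining case the range of $P$ is invariant and $A=rB$ on it. Then all blocks of degree $r$ are one-dimensional, and their total class is $(\Tr G)\,e_r$.

\section{Recovering the symbol from tensor powers}\label{sec:recover}

By \eqref{eq:mult} and \eqref{eq:expansion}, the curves of the tensor powers reveal the numbers $\cL_k(\omega^n)$. The following proposition, which is the core of the paper, shows what can be read off from them.

\begin{prop}\label{prop:recover}
Let $\sX$ be a pair of degree $r$ with a noncommutative edge, and let $\omega=\omega^r_X$.
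\begin{enumerate}
\item[(i)] Let $\sY$ be a pair of degree $r$ with $f_1^Y(\infty)=f_1^X(\infty)$. If $\cL_k((\omega^r_Y)^n)=\cL_k(\omega^n)$ for all $k,n\ge1$, then $\omega^r_Y=\omega$ or $\omega^r_Y=\overline\omega$.
\item[(ii)] Let $g,g'$ be symbols with $\cL_k(\omega^n(g+ng'))=0$ for all $k,n\ge1$. If $\omega$ is not real-valued, or if both $g$ and $g'$ are real-valued, then $g=g'=0$.
\end{enumerate}
\end{prop}

Both hypotheses have the form
\begin{equation}\label{eq:star}
\sum_{i=1}^2\cL_k\big(\omega_i^n(g_i+ng_i')\big)=0
\end{equation}
with symbols $\omega_i,g_i,g_i'$. We prove three lemmas and then the proposition.

\subsection{Isolating one value}
Let $\Omega_k$ be the set of points $(\ba,m)$ of length at most $k$. It is a countable compact space on which symbols are continuous. Call a point \emph{full} if it has length $k$ and all $m_j$ are finite. Full points are isolated in $\Omega_k$.

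\begin{lemm}\label{lemm:isolate}
Fix $k$ and suppose that \eqref{eq:star} holds for all $n\ge1$. Let $z\ne0$ be a number that $\omega_1$ and $\omega_2$ take on $\Omega_k$ only at full points. Then they take it finitely often, and
\[
\sum_{i=1}^2\ \sum_{\omega_i(\ba,m)=z}\kappa_\ba\,g_i(\ba,m)=0 .
\]
The same holds with $g_i'$ in place of $g_i$.
\end{lemm}
\begin{proof}
By linearity, every polynomial $\psi$ with $\psi(0)=0$ satisfies
\begin{equation}\label{eq:psi}
\sum_{i=1}^2\cL_k\big(\psi(\omega_i)\,g_i+\omega_i\,\psi'(\omega_i)\,g_i'\big)=0 .
\end{equation}
The fibres $\omega_i^{-1}(z)$ are compact and consist of isolated points, so they are finite and open. The remaining values of $\omega_1,\omega_2$ thus form a countable compact set $F$ with $z\notin F$. Choose a ray from $z$ that misses $F$, and $0<\eta<|z|$ such that the ray has distance at least $3\eta$ from $F$. Let $\Lambda_1$ be the closed disc of radius $\eta$ about $z$. Let $\Lambda_0$ be the part of a large closed disc at distance at least $2\eta$ from the ray. Then $\Lambda=\Lambda_0\cup\Lambda_1$ has connected complement, and its interior contains $F\cup\{z\}$.

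Let $\psi(\zeta)$ be $0$ on $\Lambda_0$, and either $1$ or $\zeta-z$ on $\Lambda_1$. By Runge's theorem, applied to $\psi(\zeta)/\zeta$, it is a uniform limit on $\Lambda$ of polynomials vanishing at $0$. For these two choices of $\psi$, equation \eqref{eq:psi} gives the two assertions. It remains to justify the passage to the limit.

On a pattern of length $l$, each of our symbols is a polynomial in the vectors $y(m_1),\dots,y(m_l)$. Here $y(m)=(t_1^m,\dots,t_s^m)$ for suitable $t_j\in(0,1)$, and $y(\infty)=0$. Let $O$ be the complex $\varepsilon$-neighbourhood of the compact set of all $y(m)$. Choose $\varepsilon$ so small that the polynomials representing $\omega_1,\omega_2$ map $O^l$ into a compact subset of the interior of $\Lambda$. A bounded holomorphic function $\Psi$ on $O$ satisfies
\[
|\Psi(y(m))-\Psi(0)|\le2\varepsilon^{-1}|y(m)|\sup|\Psi| .
\]
This is the Schwarz lemma if $|y(m)|<\varepsilon$, and is trivial otherwise. Applying it in each variable, a bounded holomorphic $\Psi$ on $O^l$ satisfies $|\nabla\Psi|\le(2/\varepsilon)^l\prod_j|y(m_j)|\,\sup|\Psi|$. This bound is summable against the polynomial weights in \eqref{eq:L}. The approximating polynomials and their derivatives converge uniformly on compact subsets of the interior of $\Lambda$, so \eqref{eq:psi} passes to the limit.
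\end{proof}

\subsection{Coincidences between traces}
Next we describe the points at which a given value can occur.

\begin{lemm}\label{lemm:affine}
Let $f$ be an exponential sum whose frequencies span $\mathbb R^k$, and let $\tilde f$ be an exponential sum in $l\le k$ variables. There is a finite union $H$ of affine hyperplanes with the following property. If $f(m)=\tilde f(\tilde m)$ with $m\in\mathbb Z^k\setminus H$ and $\tilde m\in\mathbb Z^l$, then $l=k$, and $\tilde m=\Phi(m)$ for an affine bijection $\Phi$ of $\mathbb R^k$ with $f=\tilde f\circ\Phi$.
\end{lemm}
\begin{proof}
Write $f(m)-\tilde f(\tilde m)=\sum_ic_ie^{\langle\theta_i,v\rangle}$ with $v=(m,\tilde m)$. At an integer zero $v$, split the terms into minimal vanishing subsums. By Theorem~\ref{theo:unit}, the differences $\langle\theta_i-\theta_j,v\rangle$ within each subsum have only finitely many possible values. Fixing the splitting and these values defines a real affine subspace on which the whole sum vanishes. Thus finitely many such subspaces cover all integer zeros.

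Let $H$ contain the projections to the $m$-space of those subspaces that do not project onto it. If $m\notin H$, then $(m,\tilde m)$ lies in a subspace that does project onto it. An affine section through this point gives $\Phi$ with $\Phi(m)=\tilde m$ and $f=\tilde f\circ\Phi$. The kernel of the linear part of $\Phi$ is orthogonal to all frequencies of $f$, so it is zero. Hence $l=k$ and $\Phi$ is bijective.
\end{proof}

\begin{lemm}\label{lemm:rigid}
Let $\sX,\sY$ be pairs of degree $r$ with $u_X=u_Y\ne0$. For every sufficiently large $k$, the following holds, possibly after exchanging $\sX$ and $\sY$. Suppose that
\[
f^X_k=\omega^r_Z(\ba,\cdot)\circ\Phi
\]
with $Z\in\{X,Y\}$, a pattern $\ba$ of length $k$ and an affine bijection $\Phi$. Then $\ba$ is the chain, and $\Phi$ is the identity or $\rev$.
\end{lemm}
\begin{proof}
\emph{Step 1: terms in one and two variables.}
Take either pair and a pattern of length $k\ge3$. Substitute $R^m=P+(R^m-P)$ in the symbol. The term with $R^{m_j}-P$ at the positions $j\in I$, and $P$ elsewhere, collects exactly the frequencies with support $I$. The definitions give
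\[
PJ_aP=G^{-\ell(a)},\qquad PJ_aP^\perp=G^{1-\ell(a)}SP^\perp,\qquad
P^\perp J_aP^\perp=P^\perp SG^{2-\ell(a)}SP^\perp+1_{a=0}\,\Delta,
\]
where $\Delta=P^\perp(S-SGS)P^\perp$. As a Schur complement of $S$, the operator $\Delta$ is positive definite on the range of $P^\perp$. Reading indices cyclically, put $\ell_{ij}=\ell(a_i)+\dots+\ell(a_{j-1})$. Then
\[
P^\perp J_{a_i}P\cdots PJ_{a_{j-1}}P^\perp=P^\perp SG^{2-\ell_{ij}}SP^\perp,
\]
except that $\Delta$ must be added when the product consists of a single $J_0$.

Around the whole cycle the values $\ell(a_j)$ add up to $-1$. So the term for $I=\{j\}$ is $u(m_j)$, where $u=u_X=u_Y$. The term for $I=\{i,j\}$, evaluated at $m_i=m_j=0$, is
\begin{equation}\label{eq:cij}
c_{ij}=b(\ell_{ij})+\delta\cdot1_{\{i,j\text{ are neighbours joined by }J_0\}} .
\end{equation}
Here $\delta=\Tr[\Delta SG^4S]>0$. With $W=PSP^\perp SP$ written in an eigenbasis of $G$, with nonzero eigenvalues $\lambda_p$,
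\[
b(\ell)=\Tr[WG^{2-\ell}WG^{3+\ell}]
=\sum_{p,q}|W_{pq}|^2(\lambda_p\lambda_q)^{5/2}\cosh\Big(\big(\ell+\tfrac12\big)\log\frac{\lambda_p}{\lambda_q}\Big).
\]
Thus $b(\ell)=b(-1-\ell)$. On $\ell\ge0$, the function $b$ is either constant, or strictly increasing and unbounded.

\emph{Step 2: $\Phi$ permutes the coordinates.}
By Step 1, the frequencies of $f^X_k$ generate the negative orthant as a convex cone, and so do those of $\omega^r_Z(\ba,\cdot)$. The linear part of $\Phi$ is therefore a permutation matrix times a positive diagonal matrix. Comparing the one-variable terms gives $u(x)=u(\alpha_jx+\beta_j)$, where $\alpha_j$ and $\beta_j$ are the scale and the shift of coordinate $j$. The dominant term as $x\to\infty$ forces $\alpha_j=1$ and $\beta_j=0$. So $\Phi$ is a permutation, and it matches the numbers $c_{ij}$ of the two sides.

\emph{Step 3: $\ba$ is the chain.}
We claim that for either pair, the chain is the only pattern of length $k$ that maximizes $\sum_{i<j}c_{ij}$. Since $\ell_{ij}+\ell_{ji}=-1$, we have $b(\ell_{ij})=b(d_{ij})$ with $d_{ij}=\max(\ell_{ij},\ell_{ji})\ge0$. Rank the indices by the numbers
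\[
\eta_j=\ell(a_1)+\dots+\ell(a_{j-1})+j/k,
\]
which are distinct and extend $k$-periodically in $j$. Suppose that $\ell_{ij}\ge1$. As $\ell(a)\le1$, the partial sums on the way from $i$ to $j$ take each of the values $1,\dots,\ell_{ij}-1$. The corresponding indices are ranked strictly between $i$ and $j$. Hence $d_{ij}$ is at most the difference of the ranks, and \eqref{eq:cij} gives
\[
\sum_{i<j}c_{ij}\le\sum_{i<j}b(j-i)+\delta\cdot\#\{j:a_j=0\}.
\]
The chain gives equality and has $k-1$ zeros. Every other pattern has fewer, which proves the claim. Now name the pairs so that the chain of $\sX$ has at least as large a sum as the chain of $\sY$. By Step 2, $\ba$ must be the chain.

\emph{Step 4: the permutation is the identity or $\rev$.}
On the chain, $c_{ij}=c(|i-j|)$ with $c(\ell)=b(\ell)+\delta\,1_{\ell=1}$. If $b$ is constant, these numbers take two values. Otherwise they take at least $k-2$. For $k\ge5$, the two sides are thus of the same kind.

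In the constant case, the larger value marks the neighbours. The permutation is then an automorphism of a path, as required. In the other case, for large $k$, the values $c(\ell)$ with $(k-1)/2\le\ell\le k-1$ increase strictly and exceed all the others, on both sides. So the permutation preserves every distance of at least $(k-1)/2$. After composing with $\rev$ if necessary, it fixes $1$ and $k$. Every index is at such a distance from $1$ or from $k$, so every index is fixed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
(i) Put $v=f_1^X(\infty)>0$. For $k=1$ the hypothesis reads
\[
\sum_{m\ge0}\big[(v+u_X(m))^n-v^n\big]=\sum_{m\ge0}\big[(v+u_Y(m))^n-v^n\big].
\]
Suppose that $m_0$ is the first index at which $u_X$ and $u_Y$ differ, say $u_X(m_0)>u_Y(m_0)$, and cancel the earlier terms. The left side is then at least $(v+u_X(m_0))^n-v^n$. Since $u_Y$ is nonincreasing, the right side is at most $n(v+u_Y(m_0))^{n-1}\sum_mu_Y(m)$. This is impossible for large $n$, so $u_X=u_Y$.

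Let $k$ be large, and name the pairs as in Lemma~\ref{lemm:rigid}. By Step 1 of its proof, the frequencies of $f_k^X$ span $\mathbb R^k$. Apply Lemma~\ref{lemm:affine} to $f=f_k^X$. For $\tilde f$, take the zero function and each of the finitely many exponential sums that describe $\omega^r_X$ and $\omega^r_Y$ on $\Omega_k$. Choose $m\in\N^k$ outside all the resulting hyperplanes. Then $z=f_k^X(m)$ is nonzero, and both symbols take it only at full points. By Lemma~\ref{lemm:rigid}, these points lie on the chain, where $\kappa_\ba=(-1)^{k-1}$.

Lemma~\ref{lemm:isolate}, with $g_1=1$ and $g_2=-1$, now shows that both symbols take the value $z$ equally often. In particular $\omega^r_Y$ takes it. Lemmas~\ref{lemm:affine} and~\ref{lemm:rigid} then give $f_k^Y=f_k^X$ or $f_k^Y=f_k^X\circ\rev$. This conclusion is symmetric in the two pairs. One of the alternatives holds for infinitely many $k$, and Proposition~\ref{prop:faithful} applies to $Y-X$ or to $Y-X^\top$.

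(ii) Choose $k$ and $m$ as above, with $\sY=\sX$. Then $\omega$ takes the value $f_k^X(m)$ only on the chain, at $m$ and possibly at $\rev m$. The second point occurs only if $f_k^X=f_k^X\circ\rev$.

If $\omega$ is not real, Proposition~\ref{prop:faithful} for $X-X^\top$ excludes this for large $k$. If $g$ and $g'$ are real, each takes equal values at the two points, by \eqref{eq:mult}. In both cases, Lemma~\ref{lemm:isolate} shows that $g$ and $g'$ vanish at the chain point $m$. The admissible $m$ include arbitrarily large cubes. Thus $g$ and $g'$ vanish on all long chains, and they are zero by Proposition~\ref{prop:faithful}.
\end{proof}

\subsection{Finitely many powers}
Say that a symbol has \emph{size at most $D$} if it is a difference of symbols of two pairs of dimension at most $D$, either of which may be absent.

\begin{lemm}\label{lemm:finite}
For every $D$ there is an $N$ with the following property. If symbols of size at most $D$ satisfy \eqref{eq:star} for all $k\ge1$ and $1\le n\le N$, then they satisfy it for all $k,n\ge1$.
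\end{lemm}
\begin{proof}
Fix the dimensions of the pairs involved and the ranks of their projections $P$. There are finitely many choices. Work in eigenbases of the operators $R$. Take as variables the entries of all the matrices $S$ and $G$, and the eigenvalues $t_j<1$ of the operators $R$.

For any tensor product of these pairs, the matrix $K$ in \eqref{eq:Kform} is diagonal. Its nonzero entries are $(1-x-\tau)^{-1}$, where $\tau$ is a nonconstant monomial in the $t_j$. So for each $(k,n)$, the left side of \eqref{eq:star} is a fixed rational function of the variables. Its denominator is a product of factors $1-\tau$, which are nonzero. By Hilbert's basis theorem, finitely many of the numerators generate the same ideal as all of them. Let $N$ be the largest $n$ needed.
\end{proof}

\section{The quantum Blackwell theorem}\label{sec:main}

The symbol sees only the blocks of largest degree. To reach the others, we apply Proposition~\ref{prop:recover} to differences in $\cA$.

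\begin{theo}\label{theo:main}
For every $d$ there is an integer $N(d)$ such that the following are equivalent for pairs $\sX=(\rho,\sigma)$ and $\sY=(\rho',\sigma')$ of faithful states in dimensions at most $d$.
\begin{enumerate}
\item[(a)] $D_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})=D_\alpha(\rho'^{\otimes n}\|\sigma'^{\otimes n})$ for all integers $\alpha\ge2$ and all $n\le N(d)$.
\item[(b)] $\sX^{\otimes n}$ and $\sY^{\otimes n}$ have the same minimal error probability for every prior and all $n\le N(d)$.
\item[(c)] They have the same minimal error probability for every prior and all $n\ge n_0$, for some $n_0$.
\item[(d)] $Y=X$ or $Y=X^\top$ in $\cA$.
\item[(e)] $\sX\sim\sY$ or $\sX\sim\sY^\top$.
\end{enumerate}
\end{theo}
\begin{proof}
By Lemma~\ref{lemm:data}, both (a) and (b) say that
\begin{equation}\label{eq:hyp}
h_{X^n}=h_{Y^n}\qquad(0\le n\le N(d)).
\end{equation}
Lemma~\ref{lemm:KI} shows that (d) implies (e). Data processing shows that (e) implies (b) and (c).

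We now derive (d) from \eqref{eq:hyp}. The symbols to which we apply Proposition~\ref{prop:recover} will come from polynomials of degree at most two in $X,X^\top,Y,Y^\top$. Separating the positive and negative coefficients in the basis of $\cA$ shows that they have size at most $D=(4d+1)^2$. We set $N(d)=N+2$, with $N$ from Lemma~\ref{lemm:finite}. The hypotheses of Proposition~\ref{prop:recover} then need only be checked for $n\le N$.

\emph{Step 1: removing classical blocks.}
Since $h_X=h_Y$, the pairs have the same degree $r$ and the same coefficients in \eqref{eq:expansion}. If the coefficient of $x^2$ is zero, the remarks after \eqref{eq:u} show that $X$ and $Y$ have the same part $ve_r$ of degree $r$. Subtract it from both. By the binomial theorem and \eqref{eq:dilation}, condition \eqref{eq:hyp} persists. Since $e_r^\top=e_r$, it suffices to prove (d) for the remainders.

The remainders are again classes of pairs, or both zero. After finitely many repetitions, either nothing is left and (d) holds, or we reach pairs of a common degree $r$ with noncommutative edges. Assume the latter.

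\emph{Step 2: the blocks of largest degree.}
Apply \eqref{eq:expansion} to $X^n$ and $Y^n$ at level $r^n$. This gives the hypotheses of Proposition~\ref{prop:recover}(i). After replacing $Y$ by $Y^\top$ if necessary, we have $\omega^r_X=\omega^r_Y=:\omega$.

\emph{Step 3: the case that $\omega$ is not real.}
Suppose that $X\ne Y$. Put $s=\deg(X-Y)$ and $g=\omega^s_{X-Y}$, which is nonzero by Proposition~\ref{prop:faithful}. The element
\[
X^{n+1}-Y^{n+1}=(X-Y)\sum_{j=0}^nX^jY^{n-j}
\]
has degree at most $sr^n$, and its symbol at that level is $(n+1)\omega^ng$. Its curve is zero for $n\le N$, so $\cL_k(\omega^ng)=0$. Proposition~\ref{prop:recover}(ii) gives $g=0$, a contradiction.

\emph{Step 4: the case that $\omega$ is real.}
Put $U=\frac12(X+X^\top)$ and $V=\frac14(X-X^\top)^2$, and define $U',V'$ in the same way from $Y$. These elements are invariant under transposition. At level $r$, both $U$ and $U'$ have symbol $\omega$. At level $r^2$, both $V$ and $V'$ have symbol zero. We have
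\[
X^n+(X^\top)^n=p_n(U,V),\qquad p_n(U,V):=2\sum_j\binom n{2j}U^{n-2j}V^j .
\]
Taking divided differences in each variable, for $n\ge2$,
\begin{equation}\label{eq:divided}
p_n(U,V)-p_n(U',V')=(U-U')\,\alpha_n+(V-V')\,\beta_n .
\end{equation}
Here $\alpha_n$ has degree at most $r^{n-1}$ and symbol $2n\omega^{n-1}$ at that level. Likewise, $\beta_n$ has degree at most $r^{n-2}$ and symbol $n(n-1)\omega^{n-2}$.

Suppose that $(U,V)\ne(U',V')$, and put $s=\max\{r\deg(U-U'),\deg(V-V')\}$. The symbols $g_1=\omega^{s/r}_{U-U'}$ and $g_2=\omega^s_{V-V'}$ are real and not both zero. For $n\le N$, the element \eqref{eq:divided} with index $n+2$ has zero curve. Expanding it at level $sr^n$ and dividing by $n+2$ yields
\[
\cL_k\big(\omega^n(2\omega g_1+g_2+ng_2)\big)=0 .
\]
Proposition~\ref{prop:recover}(ii) gives $g_2=0$ and $\omega g_1=0$. Then $g_1=0$ by Corollary~\ref{coro:domain}, a contradiction. Hence $U=U'$ and $(X-X^\top)^2=(Y-Y^\top)^2$. As $\cA$ has no zero divisors, $Y-Y^\top=\pm(X-X^\top)$. This proves (d).

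Finally, assume (c). The implication just proved applies to $\sX^{\otimes n_0}$ and $\sY^{\otimes n_0}$. After transposing $Y$ if necessary, it gives $(X-Y)\sum_jX^jY^{n_0-1-j}=0$. The second factor is the class of a pair, so it is nonzero, and $X=Y$.
\end{proof}

The two pairs in \eqref{eq:example} violate (d), so one copy is not enough for $d\ge3$. Outside a null set, however, few copies are needed. The proof is in Appendix~\ref{sec:appendix}.

\begin{theo}\label{theo:three}
Lebesgue-almost every pair $\sX$ of faithful states on $\mathbb C^d$ has the following property. If $\sY$ is a pair of faithful states on $\mathbb C^d$ with $h_{X^n}=h_{Y^n}$ for $n=1,2,3$, then $\sY$ is unitarily equivalent to $\sX$ or to $\sX^\top$.
\end{theo}

\section{Applications to convertibility and reversibility}\label{sec:applications}

\subsection{Testing with a fixed auxiliary pair}
A linear map is \emph{decomposable} if it has the form $\Phi_1+\Phi_2\circ\top$ with $\Phi_1,\Phi_2$ completely positive. See \cite{LW26} for the relation between equivalence under such maps and under general positive maps.

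\begin{theo}\label{theo:ancilla}
Let $\sX,\sY,\sC$ be pairs of faithful finite-dimensional states, with $\sC$ irreducible of dimension at least two. Consider the condition
\begin{equation}\label{eq:ancilla}
\sX\otimes\sC^{\otimes n}\text{ and }\sY\otimes\sC^{\otimes n}\text{ have the same curve for all }n\ge1 .
\end{equation}
\begin{enumerate}
\item[(i)] If $\sC$ is not unitarily equivalent to $\sC^\top$, then \eqref{eq:ancilla} holds if and only if $\sX\sim\sY$.
\item[(ii)] Otherwise, \eqref{eq:ancilla} holds if and only if $\sX$ and $\sY$ are interconvertible by decomposable trace-preserving maps.
\end{enumerate}
\end{theo}

Case (ii) covers every noncommuting pair of faithful qubit states. For case (i), take faithful qutrit states $(\rho,\sigma)$ where $\sigma$ is diagonal with distinct eigenvalues and $\rho_{12}\rho_{23}\rho_{31}\notin\mathbb R$.

\begin{proof}
The pair $\sC$ has a noncommutative edge. Let $\omega$ be its symbol at level $\deg C$. By Proposition~\ref{prop:faithful}, $\omega$ is real exactly in case (ii). Assume \eqref{eq:ancilla}. Put $Z=X-Y$ in case (i), and $Z=X+X^\top-Y-Y^\top$ in case (ii). Then $h_{ZC^n}=0$ for all $n\ge1$. If $Z\ne0$, its symbol $g$ at level $\deg Z$ is nonzero, satisfies $\cL_k(\omega^ng)=0$, and is real in case (ii). This contradicts Proposition~\ref{prop:recover}(ii), so $Z=0$.

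In case (i), Lemma~\ref{lemm:KI} gives $\sX\sim\sY$. In case (ii), repeat the proof of that lemma, matching blocks up to transposition and transposing a block when needed. The resulting maps are decomposable.

The converse in (i) is data processing. For (ii), let $\Phi_1+\Phi_2\circ\top$ be trace preserving and send $\sX$ to $\sY$. Let $\mathcal U$ be a unitary channel sending $\sC^\top$ to $\sC$. Then $\Phi_1\otimes\mathrm{id}+(\Phi_2\otimes\mathcal U^{\otimes n})\circ\top$ is positive and trace preserving, and it sends $\sX\otimes\sC^{\otimes n}$ to $\sY\otimes\sC^{\otimes n}$. Data processing in both directions gives \eqref{eq:ancilla}.
\end{proof}

\subsection{Reversibility without a channel}
Petz's theorem \cite{Pet88} starts from a channel that preserves the Umegaki relative entropy $D$. Such a channel can only increase testing errors, and this consequence turns out to be enough.

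\begin{coro}\label{coro:petz}
Let $\sX=(\rho,\sigma)$ and $\sY=(\rho',\sigma')$ be pairs of faithful states in dimensions at most $d$. Suppose that for every prior and all $n\le N(d)$, the minimal error for $\sX^{\otimes n}$ is at most that for $\sY^{\otimes n}$. If $D(\rho\|\sigma)=D(\rho'\|\sigma')$, then $\sX\sim\sY$ or $\sX\sim\sY^\top$.
\end{coro}
\begin{proof}
Frenkel's formula \cite{Fre23,HT24} reads $D(\rho\|\sigma)=\int_0^\infty\big(h_X(\gamma)-(1-\gamma)_+\big)\,\dd\gamma/\gamma$. Since $D$ is additive, $\int_0^\infty(h_{X^n}-h_{Y^n})\,\dd\gamma/\gamma=0$. For $n\le N(d)$ the integrand is continuous and nonnegative, so it vanishes. Now apply Theorem~\ref{theo:main}.
\end{proof}

\subsection{Additive divergences}
By Theorem~\ref{theo:main}, the layer cake divergences of tensor powers determine, on faithful pairs, every quantity that obeys data processing and is invariant under transposition. Their regularizations are the Petz and sandwiched R\'enyi divergences \cite{HT24}, and these no longer identify the pair.

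\begin{coro}\label{coro:additive}
There are pairs $\sX,\sY$ of faithful states on $\mathbb C^9$ with $\sX\not\sim\sY$ and $\sX\not\sim\sY^\top$ on which every additive, transposition-invariant divergence takes the same value.
\end{coro}
\begin{proof}
Take a qutrit pair $\sC$ as in Theorem~\ref{theo:ancilla}(i), and put $\sX=\sC\otimes\sC$ and $\sY=\sC\otimes\sC^\top$. Any such divergence agrees on them. But $Y=Y^\top$, and $X-Y=C(C-C^\top)\ne0$ by Corollary~\ref{coro:domain}. So Theorem~\ref{theo:main}(d) fails.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For faithful states in finite dimension, the Riemann--Stieltjes distributions of the tensor powers play the role of the classical law of the likelihood ratio. They determine the statistical experiment, up to a transposition that testing cannot detect.

Several questions remain open. Our proof uses the faithfulness of both states, and it does not treat families of more than two states. We do not know whether $N(d)$ can be chosen independently of $d$. Finally, the theorem concerns equivalence, and it gives no criterion for conversion in one direction only.

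\appendix
\section{Proof of Theorem~\ref{theo:three}}\label{sec:appendix}

\begin{proof}
Here put $R=\sigma^{-1/2}\rho\sigma^{-1/2}$ and $S=\sigma^{-1}$, and use primes for $\sY$. Work in an eigenbasis of $R$, with eigenvalues $r_i$, and put $s_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$. We will exclude null sets of the parameters $(r_i,S_{ii},s_{ij})$. These sets are invariant under rescaling $R$ and $S$, so they correspond to null sets of state pairs. To begin, assume that all $s_{ij}\ne0$ and that different multisets $\{i,j,k\}$ give different products $r_ir_jr_k$.

\emph{One copy.}
By \cite[Lemma 2.2]{LHC25}, the atom of $Q$ at $r$ has mass $\Tr[\sigma\Pi]$, where $\Pi$ projects onto $\ker(\rho-r\sigma)$. If $P_r$ is the spectral projection of $R$ at $r$, then $\Pi=\sigma^{-1/2}(P_rSP_r)^{-1}\sigma^{-1/2}$, with the inverse taken on the range of $P_r$. So the atoms lie at the eigenvalues of $R$ and have masses $\Tr[(P_rSP_r)^{-1}]$. Hence $R'$ has the same $d$ distinct eigenvalues. We may assume that $R'=R$, and then $S'_{ii}=S_{ii}$.

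The analytic pieces of the curve on the two sides of $r_i$ differ by the eigenvalue branch of $\rho-\gamma\sigma$ that vanishes at $r_i$. The inverse function of this branch is the eigenvalue of $R-tS$ near $r_i$. The curve therefore determines the spectrum of $R-tS$ for small $t$. In particular, $\Tr S'^3=\Tr S^3$.

\emph{Two copies.}
For $i\ne j$, the atom at $r_ir_j$ has mass $2/\big(S_{ii}S_{jj}(1-|s_{ij}|^4)\big)$. Hence $|s'_{ij}|=|s_{ij}|$.

\emph{Three copies.}
For distinct $i,j,k$, put $x=|s_{ij}|^2$, $y=|s_{jk}|^2$, $z=|s_{ki}|^2$ and $c=c_{ijk}=\operatorname{Re}(s_{ij}s_{jk}s_{ki})$. The compression of $S^{\otimes3}$ to the eigenspace for $r_ir_jr_k$ is the element $\sum_\pi\big(\prod_aS_{a\pi(a)}\big)\pi$ in the regular representation of the permutation group of $\{i,j,k\}$. Decompose it into the trivial representation, the sign representation and two copies of the standard one. This shows that the mass of the atom, multiplied by $S_{ii}S_{jj}S_{kk}$, equals
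\[
\frac1{1+2c+x+y+z}+\frac1{1+2c-x-y-z}+\frac{4(1-c)}{(1-c)^2+3c^2-3xyz-q},
\]
where $q=x^2+y^2+z^2-xy-yz-zx$. This rational function of $c$ is positive at the true value and tends to zero at infinity, so it is not constant. Thus the $s_{ij}$ leave only finitely many candidates for the vector $(c'_{ijk})$. The equality of $\Tr S^3$ gives
\[
\sum_{i<j<k}S_{ii}S_{jj}S_{kk}\,(c'_{ijk}-c_{ijk})=0 .
\]
For every candidate other than $(c_{ijk})$, this is a nontrivial polynomial equation in the $S_{ii}$. By Fubini's theorem, outside a null set we have $c'_{ijk}=c_{ijk}$ for all triples.

\emph{The phases.}
Conjugating by diagonal unitaries, assume that $s_{1j},s'_{1j}>0$. Let $\theta_{jk}=\arg s_{jk}$. The triples containing $1$ give $\theta'_{jk}=\pm\theta_{jk}$. The other triples fix $\cos(\theta_{jk}+\theta_{kl}+\theta_{lj})$. Outside a null set of phases, this forces the three signs on each triangle to agree. So all signs agree, and $S'=S$ or $S'=S^\top$.
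\end{proof}

\end{document}
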